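\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\AH}{\overline{\mathrm{H\ddot{o}l}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{\bf Optimal Agnostic Learning with Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic regression against functions that are $\beta$-H\"older on average with respect to an unknown distribution. \citet{HKK24} gave a polynomial-time learner for this problem, with excess risk $\widetilde O(n^{-\beta/(d+2\beta)})$ in dimension $d$.

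We determine the optimal sample complexity up to universal constants, on every totally bounded metric space of non-negligible diameter and at every noise level. We attain it with an algorithm that runs in at most quadratic time. On $[0,1]^d$ the optimal rate is $\Theta(n^{-\beta/(d+\beta)})$, so agnostic learning is as fast as realizable learning. In general the answer is governed by the largest sum of nearest-neighbor distances in a packing of the space, and covering numbers alone do not determine it. The main step of the proof is a maximal inequality over the antichains of a tree, whose constant depends neither on the depth nor on the degrees.
\end{abstract}

\section{Introduction}

Classical guarantees for nonparametric regression depend on the steepest slope of the target function, even if that slope occurs where there is almost no data. \citet{AGK21} proposed to use instead the \emph{average} of the local slope under the data distribution. The resulting function class is much larger than the Lipschitz ball. It is also unknown to the learner, since it depends on the distribution.

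\citet{HKK23} extended this notion to H\"older exponents $\beta\in(0,1]$. For average slope $H$ in dimension $d$, they showed that the realizable sample complexity is $H^{d/\beta}/\eps^{1+d/\beta}$, up to logarithmic factors. For the agnostic problem, the best guarantee we know of is the main theorem of \citet{HKK24}: a polynomial-time algorithm reaches excess risk $\eps$ with probability $1-\delta$ from
\begin{equation}\label{eq:old}
\widetilde O\left(\frac{\Ncal_\Omega\big((\frac{\eps}{640H\log(1/\eps)})^{1/\beta}\big)+\log(1/\delta)}{\eps^2}\right)
\end{equation}
examples, where $\Ncal_\Omega$ is the covering number of the instance space. In dimension $d$ this is $\widetilde O(H^{d/\beta}/\eps^{2+d/\beta})$, a factor $1/\eps$ above the known lower bound. This leaves two questions. How much does noise really cost? And which property of the metric space determines the cost?

\subsection{Our Contributions.}

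We answer both questions in terms of one geometric quantity $W$, which we call the \emph{packing length} and define in Eq.~\eqref{eq:W}.

\begin{itemize}
\item \textbf{Uniform convergence (Theorem~\ref{thm:uc}).} We bound the deviation between true and empirical risks over the average-smooth class in terms of $W$, with no logarithmic loss.

\item \textbf{Optimal and efficient algorithm (Theorems~\ref{thm:alg} and~\ref{thm:smooth}).} Suppose that the best risk in the class is at most $\eta$, and let $\tau=\max\{\eta,\eps\}$. We reach excess risk $O(\eps)$ from
\[
O\left(\frac{W(\eps,\tau)+\tau\log(1/\delta)}{\eps^2}\right)
\]
examples. Up to constants this is never worse than Eq.~\eqref{eq:old}. On $[0,1]^d$ it saves a factor $1/\eps$ in the leading term, as well as the logarithms. The training time drops from $\widetilde O(n^{2\omega})$, where $\omega$ is the matrix multiplication exponent, to $O(n^2)$.

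\item \textbf{Matching lower bound (Theorem~\ref{thm:lower}).} On \emph{each} space with $H\diam(\Omega)^\beta\geq1$, this bound is optimal up to universal constant factors in the sample size and the accuracy. The case $\eta=0$ also closes the logarithmic gap in the realizable setting.
\end{itemize}

Chaining under $L_1$ bracketing entropy is a known technique \citep{MN06,Han21}. Together with the entropy bound of \citet{HKK23}, it gives another route to the improved \emph{exponent}, with logarithmic losses. No argument that uses only the order of the covering numbers can give the exact answer on all spaces (Remark~\ref{rem:cover}).

Our proofs borrow several standard devices: hierarchies of nets \citep{Christ90,KL04}, dynamic programming for penalized estimation on trees \citep{Donoho97,SN06}, and localization of Rademacher averages \citep{Kol06}. Trees have also been used to adapt to local smoothness in online regression \citep{KC20,LGW24}. The main new ingredients are the use of the packing length, the penalty in Eq.~\eqref{eq:Phi}, and the maximal inequality of Lemma~\ref{lem:key}.

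\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a totally bounded metric space, and let $\Dcal$ be a Borel distribution on $\Omega\times[0,1]$ with marginal $\mu$ on $\Omega$. All functions are Borel. The risk of $f:\Omega\to[0,1]$ is $L_\Dcal(f):=\E|f(X)-Y|$. For a sample $S=(X_i,Y_i)_{i=1}^n$ we write $L_S(f):=\frac1n\sum_i|f(X_i)-Y_i|$, and $\mu_n$ is the empirical measure of the $X_i$. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change from line to line. Throughout,
\[
\beta\in(0,1],\qquad H>0,\qquad \eps\in(0,\tfrac12],\qquad \tau\in[\eps,1],\qquad \delta\in(0,\tfrac1{16}].
\]

\paragraph{Metric notions.}
A set is an $r$-\emph{packing} if its points are at distance at least $r$ from one another. It is an $r$-\emph{cover} of $B$ if every point of $B$ is within distance $r$ of one of its points. An $r$-\emph{net} of $B$ is a subset of $B$ with both properties, for example a maximal $r$-packing. The smallest size of an $r$-cover of $\Omega$ is $\Ncal_\Omega(r)$. We set $\rho(x,\emptyset)=\infty$.

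\subsection{Average smoothness \citep{AGK21,HKK23}.}

The local and average $\beta$-slopes of $f$ are
\[
\Lambda^\beta_f(x):=\sup_{y\neq x}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta},\qquad
\overline\Lambda^\beta_f(\mu):=\E_{X\sim\mu}\Lambda_f^\beta(X).
\]
The benchmark class and its best risk are
\[
\AH^\beta_H(\Omega,\mu):=\{f:\Omega\to[0,1]\,:\,\overline\Lambda_f^\beta(\mu)\leq H\},\qquad
L^*:=\inf_{f\in\AH^\beta_H(\Omega,\mu)}L_\Dcal(f).
\]

\subsection{Packing length.}

We define
\begin{equation}\label{eq:W}
W(\eps,\tau):=\sup_{A}\ \sum_{a\in A}\min\big\{\tau,\ H\rho(a,A\setminus\{a\})^\beta\big\},
\end{equation}
where $A$ ranges over the $(\eps/H)^{1/\beta}$-packings of $\Omega$. This is a version, restricted to scales between $\eps$ and $\tau$, of the one-dimensional packing premeasure \citep{Tricot82} for the metric $H\rho^\beta$. All our theorems involve the sample size
\[
N(\eps,\tau,\delta):=\frac{W(\eps,\tau)+\tau\log(1/\delta)}{\eps^2}.
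\]
Let $M(t)$ be the largest size of a $(t/H)^{1/\beta}$-packing. Each summand in Eq.~\eqref{eq:W} lies in $[\eps,\tau]$, so
\begin{equation}\label{eq:WM}
\eps M(\eps)\leq W(\eps,\tau)\leq\tau M(\eps)\leq\tau\,\Ncal_\Omega\Big(\big(\tfrac{\eps}{3H}\big)^{1/\beta}\Big).
\end{equation}
The bound in Eq.~\eqref{eq:old} corresponds to the right end of this chain. On Euclidean cubes the truth is at the left end, as the next proposition shows (see Section~\ref{sec:pfW} for the proof).

\begin{proposition}\label{prop:W}
Let $H\geq1$ and write $p=d/\beta$. The constants implicit below do not depend on $H,\eps,\tau$.
\begin{enumerate}
\item[(a)] If $\Omega=[0,1]^d$ with the Euclidean metric, then $W(\eps,\tau)\asymp H^p\eps^{1-p}$.
\item[(b)] If $\Ncal_\Omega(r)\lesssim r^{-d}$ for $r\leq1$, then $W(\eps,\tau)$ is $O(H^p\eps^{1-p})$ when $p>1$, is $O(H\log(e\tau/\eps))$ when $p=1$, and is $O(H^p\tau^{1-p})$ when $p<1$.
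\item[(c)] There is a set $\Omega_0\subset[0,1]^2$ of diameter at least $1$ with $\Ncal_{\Omega_0}(r)\asymp1/r$ for $r\leq 1$, such that $W(\eps,1)\asymp\log(1/\eps)$ when $H=\beta=1$.
\end{enumerate}
\end{proposition}

\section{Generalization bounds}

We begin with uniform convergence over the average-smooth class.

\begin{theorem}\label{thm:uc}
For every $\Dcal$ and every $n\geq N(\eps,\tau,\delta)$, with probability at least $1-\delta$ over $S\sim\Dcal^n$, all $f\in\AH^\beta_H(\Omega,\mu)$ satisfy
\[
|L_\Dcal(f)-L_S(f)|\leq\frac{\eps}{2\tau}L_\Dcal(f)+C\eps.
\]
\end{theorem}

The choice $\tau=1$ gives an additive bound, and $\tau=\eps$ gives a multiplicative one suited to the realizable case.

\begin{remark}[Doubling metrics]
A bounded space of doubling dimension $d$ has $\Ncal_\Omega(r)\lesssim r^{-d}$. For $d>\beta$, $H\geq1$ and fixed $\delta$, Theorem~\ref{thm:uc} and Proposition~\ref{prop:W} give
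\[
\sup_{f\in\AH^\beta_H(\Omega,\mu)}|L_\Dcal(f)-L_S(f)|=O\left(\frac{H^{d/(d+\beta)}}{n^{\beta/(d+\beta)}}\right).
\]
For fixed $H$, the bound is $O(\sqrt{\log(n)/n})$ when $d=\beta$ and $O(1/\sqrt n)$ when $d<\beta$. In all three cases the rate of \citet{HKK24} is $\widetilde O(n^{-\beta/(d+2\beta)})$.
\end{remark}

\section{Efficient agnostic learning algorithm}

Since the class is unknown, Theorem~\ref{thm:uc} does not by itself provide a learner. Our main result is that the same sample size suffices for a fast algorithm.

\begin{theorem}\label{thm:alg}
Let $\eta\in[0,1]$, $\tau=\max\{\eta,\eps\}$ and $n\geq N(\eps,\tau,\delta)$. For every $\Dcal$ with $L^*\leq\eta$, Algorithm~\ref{alg:main}, run on $2n$ independent examples, returns $\widehat g:\Omega\to[0,1]$ such that with probability at least $1-\delta$,
\[
L_\Dcal(\widehat g)\leq L^*+C\eps.
\]
Training takes time $O(nm+n\log n)$ and evaluating $\widehat g$ takes time $O(m)$, where $m=M(\eps)\leq\eps n$.
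\end{theorem}

Taking $\eta=1$ places no restriction on $\Dcal$. The algorithm is given $H,\beta,\eps$. It does not need $\eta$, $\delta$ or $W$, and it accesses $\Omega$ only through distances between the points it is shown.

\begin{remark}[Computational complexity]
We count real arithmetic operations and distance evaluations at unit cost. The learner of \citet{HKK24} needs $\widetilde O(n^{2\omega})$ time for training and $O(n^2)$ for each evaluation. In our algorithm, everything except building nets and finding nearest neighbors takes time $O(n\log n)$.
\end{remark}

The hypothesis $\widehat g$ is piecewise constant, whereas that of \citet{HKK24} has average slope $\widetilde O(H)$. A variant of their linear program gives a smooth hypothesis at the optimal sample size.

\begin{theorem}\label{thm:smooth}
Under the assumptions of Theorem~\ref{thm:alg}, a polynomial-time algorithm returns a function $f$ that, with probability at least $1-\delta$, satisfies both $L_\Dcal(f)\leq L^*+C\eps$ and $\overline\Lambda^\beta_f(\mu)\leq490H$.
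\end{theorem}

Here is the plan of the proof of Theorem~\ref{thm:alg}. Half of the sample is used to build nested partitions, whose level-$k$ cells have radius about $4^k\eps$ in the metric $H\rho^\beta$. On the other half we approximately minimize
\[
L_S(g)+\sum_{k\geq1}4^{-k}\sum_{Q\text{ of level }k}\mu_n(Q)\osc(g,Q)^{3/2},
\]
where $\osc(g,Q):=\sup_Qg-\inf_Qg$. Because the exponent $3/2$ exceeds $1$, a sum over spatial scales converges, and the discretization of an average-smooth function has penalty $O(\eps)$. Because it is below $2$, a sum over amplitudes converges, and a small penalty implies generalization.

For this last step we stop refining a cell once the oscillation on it falls below a given amplitude. The stopped cells form an antichain. Their centers form a packing, which is how $W$ enters. The difficulty is that the antichain depends on the function, and treating each level separately would lose a logarithmic factor. Lemma~\ref{lem:key} controls all antichains at once.

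\section{Lower bound}

The guarantee of Theorem~\ref{thm:alg} cannot be improved, even by a learner that is designed for the given space and has unlimited time.

\begin{theorem}\label{thm:lower}
Suppose $H\diam(\Omega)^\beta\geq1$. Let $\eta\in[0,1]$, $\tau=\max\{\eta,\eps\}$ and $n\leq N(\eps,\tau,\delta)/64$. For every learner, possibly randomized, there is a distribution $\Dcal$ with $L^*\leq\eta$ such that the output $\widehat f$ on $n$ examples satisfies
\[
\Pr\big[L_\Dcal(\widehat f)\geq L^*+\eps/512\big]>\delta.
\]
\end{theorem}

A similar condition on the diameter appears in the realizable lower bound of \citet{HKK23}. It ensures that functions in the class can vary by a constant. Applying Theorem~\ref{thm:alg} at accuracy $\eps/C$, Theorem~\ref{thm:lower} at accuracy $600\eps$, and Proposition~\ref{prop:W}(a) gives the following.

\begin{corollary}\label{cor:cube}
Let $\Omega=[0,1]^d$, $H\geq1$ and $\eps\leq1/1200$. The number of examples needed to guarantee excess risk at most $\eps$ with probability $1-\delta$, for all $\Dcal$ with $L^*\leq\eta$, is
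\[
\Theta\left(\frac{H^{d/\beta}}{\eps^{1+d/\beta}}+\frac{(\eta+\eps)\log(1/\delta)}{\eps^2}\right),
\]
with constants depending only on $d$ and $\beta$.
\end{corollary}

\begin{remark}[Covering numbers do not suffice]\label{rem:cover}
Take $H=\beta=\eta=1$ and fix $\delta$. The interval $[0,1]$ and the set $\Omega_0$ of Proposition~\ref{prop:W}(c) have the same covering numbers up to constants. Their sample complexities are $\Theta(1/\eps^2)$ and $\Theta(\log(1/\eps)/\eps^2)$, respectively.
\end{remark}

\section{Proofs}

The function $H\rho^\beta$ is itself a metric. Replacing $\rho$ by it, we assume $H=\beta=1$ everywhere except in Section~\ref{sec:pfW}, and we drop the superscript $\beta$. In the proofs of the upper bounds we have $n\geq N(\eps,\tau,\delta)$, so by Eq.~\eqref{eq:WM},
\begin{equation}\label{eq:n}
M(\eps)\leq\frac{W(\eps,\tau)}{\eps}\leq\eps n,\qquad
\frac1n\leq\frac{\log(1/\delta)}{n}\leq\frac{\eps^2}{\tau}\leq\eps.
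\end{equation}

\subsection{Nested partitions}\label{sec:tree}

Fix a nonempty $\eps$-packing $V_0\subset\Omega$. Let $q(x)$ be the point of $V_0$ nearest to $x$. Ties are always broken by a fixed ordering of $V_0$. Let
\[
U:=\{x:\rho(x,V_0)>3\eps\},\qquad r_k:=4^k\eps,\qquad K:=\lceil\log_4(1/\eps)\rceil.
\]
For $k=1,\dots,K$, let $V_k$ be an $r_k$-net of $V_{k-1}$. We form a forest whose nodes are the pairs $Q=(v,k)$ with $v\in V_k$. We call $v$ the center of $Q$ and $k=k(Q)$ its level. The parent of $(v,k-1)$ is $(v',k)$, where $v'$ is the point of $V_k$ nearest to $v$.

The \emph{cell} of $Q$ is the set of all $x$ such that the leaf $(q(x),0)$ lies in the subtree of $Q$. It contains the center of $Q$. We denote the cell by $Q$ too, but nodes at different levels remain distinct even if their cells coincide. The level-$k$ node containing $x$ is $Q_k(x)$. An \emph{antichain} is a set of nodes none of which is an ancestor of another. Summing the distances along a path gives
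\begin{equation}\label{eq:radius}
\rho(u,v)\leq r_1+\dots+r_k=\tfrac43(r_k-\eps)\qquad\text{for }Q=(v,k),\ u\in V_0\cap Q.
\end{equation}

Let $K_\tau:=\lceil\log_4(\tau/\eps)\rceil\leq K$, so that $\tau\leq r_{K_\tau}<4\tau$. Let $\Tcal$ be the forest of nodes of level at most $K_\tau$. It is used only in the analysis.

\begin{lemma}\label{lem:w}
Let $w$ be the maximum of $\sum_{Q\in\Qcal}4^{k(Q)}$ over antichains $\Qcal\subset\Tcal$. Then $w\leq6W(\eps,\tau)/\eps\leq6\eps n$.
\end{lemma}

\begin{proof}
We claim that $Q=(v,k)$ contains every $u\in V_0$ with $\rho(u,v)<r_k/6$. For $k=0$ this holds because $V_0$ is an $\eps$-packing. For $k\geq1$, let $u'$ be the center of $Q_{k-1}(u)$. Eq.~\eqref{eq:radius} gives $\rho(u,u')\leq r_k/3$, so $\rho(u',v)<r_k/2$. As $V_k$ is an $r_k$-packing, $v$ is its unique point nearest to $u'$. This proves the claim.

The cells of an antichain are disjoint, so their centers are distinct and form an $\eps$-packing $A$. By the claim and $r_k<4\tau$, the center $v$ of a member of level $k$ satisfies $\min\{\tau,\rho(v,A\setminus\{v\})\}\geq r_k/6=4^k\eps/6$. Now sum over the antichain.
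\end{proof}

A \emph{step function} is a function that is constant on each leaf cell. For a step function $g$ and a probability measure $\nu$, define
\begin{equation}\label{eq:Phi}
\phi_g(x):=\sum_{k=1}^K4^{-k}\osc(g,Q_k(x))^{3/2},\qquad\Phi_\nu(g):=\int\phi_g\,d\nu.
\end{equation}
If $|g|\leq1$, then $\phi_g$ is a step function with $0\leq\phi_g\leq2^{3/2}/3<1$.

\begin{lemma}\label{lem:approx}
Every $f:\Omega\to[0,1]$ satisfies
\[
\|f-f\circ q\|_{L_1(\mu)}\leq3\eps\overline\Lambda_f(\mu)+\mu(U),\qquad
\Phi_\mu(f\circ q)\leq20\eps\overline\Lambda_f(\mu)+\mu(U).
\]
\end{lemma}

\begin{proof}
Both integrands are at most $1$ on $U$. Fix $x\notin U$. Then $|f(x)-f(q(x))|\leq3\eps\Lambda_f(x)$, which gives the first bound.

By Eq.~\eqref{eq:radius}, each point of $V_0\cap Q_k(x)$ is within distance $3\eps+\frac83(r_k-\eps)\leq3r_k$ of $x$. Put $b=6\eps\Lambda_f(x)$. Then $\osc(f\circ q,Q_k(x))\leq\min\{1,4^kb\}$. For $0<b<\infty$ it follows that
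\[
\phi_{f\circ q}(x)\leq b\sum_{k}\min\big\{(4^kb)^{-1},(4^kb)^{1/2}\big\}\leq b\left(\tfrac43+2\right)=20\eps\Lambda_f(x).
\]
The resulting inequality is trivial for $b\in\{0,\infty\}$. Integrating gives the second bound.
\end{proof}

We also need a routine comparison of $\mu$ and $\mu_n$.

\begin{lemma}\label{lem:compare}
Fix a Borel partition of $\Omega$ into at most $\eps n$ parts. There is a random variable $\Delta\geq0$ with $\E\Delta\leq3\eps$ and $\Pr[\Delta>6\eps]\leq\delta/4$, such that every $h:\Omega\to[0,1]$ that is constant on each part satisfies
\[
\int h\,d\mu_n\leq2\int h\,d\mu+\Delta,\qquad\int h\,d\mu\leq2\int h\,d\mu_n+\Delta.
\]
\end{lemma}

\begin{proof}
Let $m$ be the number of parts. Let $\Delta$ be the largest of the numbers $\mu_n(E)-2\mu(E)$ and $\mu(E)-2\mu_n(E)$, over all unions $E$ of parts. The two inequalities follow by integrating over the level sets of $h$. For real $s$ we have $\E e^{sn\mu_n(E)}\leq\exp(n\mu(E)(e^s-1))$. Taking $s=\frac12$ and $s=-1$ gives
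\[
\E e^{\frac n2(\mu_n(E)-2\mu(E))}\leq1,\qquad\E e^{\frac n2(\mu(E)-2\mu_n(E))}\leq1.
\]
Hence $\E e^{n\Delta/2}\leq2^{m+1}\leq e^{3\eps n/2}$. Jensen's inequality gives $\E\Delta\leq3\eps$. Markov's inequality and Eq.~\eqref{eq:n} give $\Pr[\Delta>6\eps]\leq e^{-3\eps n/2}\leq\delta^{3/2}\leq\delta/4$.
\end{proof}

Since $|V_0|\leq M(\eps)\leq\eps n$, the lemma applies to the partition into leaf cells.

\subsection{A deviation bound for step functions}

Fix $x_1,\dots,x_n\in\Omega$ with empirical measure $\nu$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Write
\[
Z(h):=\frac1n\sum_{i=1}^n\sigma_ih(x_i),\qquad Z(Q):=Z(\mathbf 1_Q),\qquad c(Q):=4^{-k(Q)}\nu(Q).
\]
Then $\E Z(Q)^2=\nu(Q)/n$ and $\E Z(Q)^4\leq3\nu(Q)^2/n^2$. We extend $c$ additively to sets of nodes. For an antichain $\Qcal\subset\Tcal$, let $\Qcal^\uparrow$ consist of its members and all their ancestors in $\Tcal$.

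\begin{lemma}[Maximal inequality over antichains]\label{lem:key}
For $\lambda>0$, let
\[
\Xi(\lambda):=\max_{\Qcal}\Big(\sum_{Q\in\Qcal}|Z(Q)|-\lambda\,c(\Qcal^\uparrow)\Big)\geq0,
\]
where the maximum is over all antichains of $\Tcal$, including the empty one. Then $\E\,\Xi(\lambda)\leq2w/(\lambda n)$.
\end{lemma}

\begin{proof}
The idea is to pass the cost of each node down to its descendants. This gives each node a threshold that does not depend on the antichain.

Let $\pi(Q)$ be the maximum of $\sum_R4^{k(R)}$ over antichains in the subtree of $Q$. Then $\pi(Q)\geq4^{k(Q)}$. A union of antichains from disjoint subtrees is an antichain. Therefore the sum of $\pi$ over an antichain in the subtree of $R$ is at most $\pi(R)$, and its sum over any antichain of $\Tcal$ is at most $w$. Set
\[
\theta:=\frac1{\lambda^2n},\qquad G(Q):=\theta+\sum_{R\in\{Q\}^\uparrow}\frac{c(R)}{\pi(R)},\qquad b(Q):=\pi(Q)G(Q).
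\]
For any antichain $\Qcal$, exchanging the order of summation gives
\[
\sum_{Q\in\Qcal}b(Q)=\theta\sum_{Q\in\Qcal}\pi(Q)+\sum_{R\in\Qcal^\uparrow}\frac{c(R)}{\pi(R)}\sum_{Q\in\Qcal:\,R\in\{Q\}^\uparrow}\pi(Q)\leq\theta w+c(\Qcal^\uparrow).
\]
Consequently,
\begin{equation}\label{eq:Xi}
\Xi(\lambda)\leq\lambda\theta w+\sum_{Q\in\Tcal}\big(|Z(Q)|-\lambda b(Q)\big)_+.
\end{equation}

We have $(z-a)_+\leq z^4/(3a^3)$ for $z\geq0$ and $a>0$. Also $\nu(Q)\leq c(Q)\pi(Q)$, and $b(Q)\geq c(Q)$ implies $b(Q)^3\geq c(Q)\pi(Q)^2G(Q)^2$. Hence
\begin{equation}\label{eq:fourth}
\E\big(|Z(Q)|-\lambda b(Q)\big)_+\leq\frac{\nu(Q)^2}{n^2\lambda^3b(Q)^3}\leq\frac1{n^2\lambda^3}\cdot\frac{c(Q)}{G(Q)^2}.
\end{equation}
Let $G^-(Q)$ be the value of $G$ at the parent of $Q$, or $\theta$ if $Q$ is a root of $\Tcal$. Then $c(Q)=\pi(Q)(G(Q)-G^-(Q))$, and so
\[
\sum_{Q\in\Tcal}\frac{c(Q)}{G(Q)^2}\leq\sum_{Q\in\Tcal}\frac{\pi(Q)}{G^-(Q)}-\sum_{Q\in\Tcal}\frac{\pi(Q)}{G(Q)}\leq\frac w\theta.
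\]
For the last step, note that in $\sum_Q\pi(Q)/G^-(Q)$ the roots contribute at most $w/\theta$, and the children of each node $R$ contribute at most $\pi(R)/G(R)$. Eqs.~\eqref{eq:Xi} and~\eqref{eq:fourth} now give $\E\,\Xi(\lambda)\leq\lambda\theta w+w/(n^2\lambda^3\theta)=2w/(\lambda n)$.
\end{proof}

Next we pass from antichains to functions. Put $\Psi_\nu(h):=\Phi_\nu(h)+\frac\eps\tau\|h\|_{L_1(\nu)}$.

\begin{lemma}\label{lem:rad}
For every $\lambda>0$, with the supremum taken over step functions $h:\Omega\to[-1,1]$,
\[
\E\sup_h\big(Z(h)-\lambda\Psi_\nu(h)\big)\leq\frac{261\,w}{\lambda n}\leq\frac{C\eps}\lambda.
\]
\end{lemma}

\begin{proof}
Fix $h$. For $j\geq0$ let $t_j:=2\cdot4^{-j}$ and $T_j:=\{Q\in\Tcal:\osc(h,Q)>t_j\}$. The set $T_j$ contains no leaf and is closed under taking ancestors in $\Tcal$. Let $\Pcal_j$ be the set of maximal nodes of $\Tcal\setminus T_j$. The cells of $\Pcal_j$ partition $\Omega$, these partitions become finer as $j$ grows, and $\Pcal_0$ is the set of roots of $\Tcal$.

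For each node $Q$, fix a value $h_Q$ of least absolute value among those that $h$ takes on $Q$. Let $h_j$ equal $h_Q$ on each $Q\in\Pcal_j$. Then $|h_0|\leq|h|$. Since $h$ takes finitely many values, $h_j=h$ for large $j$.

For $j\geq1$, the difference $h_j-h_{j-1}$ is constant on each member of $\Pcal_j$, has absolute value at most $t_{j-1}=4t_j$, and vanishes on the members that are roots. Let $\Qcal_j$ be the antichain of the remaining members. Every node of $\Qcal_j^\uparrow$ lies in $T_j$ or is a child of a node in $T_j$. The children of a node $Q$ have total cost $4c(Q)$, so $c(\Qcal_j^\uparrow)\leq5c(T_j)$. With $\lambda_j:=\lambda\sqrt{t_j}/23$ we obtain
\[
Z(h_j-h_{j-1})\leq4t_j\sum_{Q\in\Qcal_j}|Z(Q)|\leq\tfrac{20}{23}\lambda\,t_j^{3/2}c(T_j)+4t_j\,\Xi(\lambda_j).
\]
Moreover,
\[
\sum_{j\geq1}t_j^{3/2}c(T_j)=\sum_{Q\in\Tcal}c(Q)\sum_{j:\,t_j<\osc(h,Q)}t_j^{3/2}\leq\tfrac87\Phi_\nu(h).
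\]
For $h_0$, we sum over the roots with $\nu(Q)>0$ and use $4^{-K_\tau}\leq\eps/\tau$ and $h_0^2\leq|h|$:
\[
Z(h_0)\leq\sum_Q\Big(\lambda c(Q)h_Q^2+\frac{Z(Q)^2}{4\lambda c(Q)}\Big)\leq\lambda\frac\eps\tau\|h\|_{L_1(\nu)}+\sum_Q\frac{Z(Q)^2}{4\lambda c(Q)}.
\]
Since $\frac{20}{23}\cdot\frac87<1$, these bounds add up to
\[
Z(h)-\lambda\Psi_\nu(h)\leq\sum_{Q\text{ root},\ \nu(Q)>0}\frac{Z(Q)^2}{4\lambda c(Q)}+\sum_{j\geq1}4t_j\,\Xi(\lambda_j).
\]
The right side does not depend on $h$. The roots form an antichain, so the first sum has mean at most $w/(4\lambda n)$. By Lemma~\ref{lem:key}, the second has mean at most $\frac{184w}{\lambda n}\sum_{j\geq1}\sqrt{t_j}=\frac{184\sqrt2\,w}{\lambda n}$. This proves the first inequality, and Lemma~\ref{lem:w} gives the second.
\end{proof}

To get a high-probability bound we use two standard facts. Let $\Gcal$ be a set of $[0,1]$-valued step functions, and write $D(g):=L_\Dcal(g)-L_S(g)$. As $\Gcal$ lies in a finite-dimensional space, the suprema below can be taken over a countable subset.
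\begin{itemize}
\item \emph{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{LT91}. For fixed $g_0\in\Gcal$,
\begin{equation}\label{eq:symm}
\E\sup_{g\in\Gcal}|D(g)-D(g_0)|\leq4\,\E\sup_{g\in\Gcal}\Big|\frac1n\sum_{i}\sigma_i(g-g_0)(X_i)\Big|.
\end{equation}
\item \emph{Talagrand's inequality} \citep{Bousquet02}. Suppose $\E|g(X)-Y|^2\leq v$ for all $g\in\Gcal$, and let $\Gamma=\sup_{g\in\Gcal}|D(g)|$. For $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:tal}
\Gamma\leq2\,\E\Gamma+\sqrt{2vz/n}+2z/n.
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:step}
Fix the forest. With probability at least $1-\delta/4$ over $S\sim\Dcal^n$, all step functions $g:\Omega\to[0,1]$ satisfy
\[
|L_\Dcal(g)-L_S(g)|\leq\frac12\Phi_\mu(g)+\frac{\eps}{2\tau}L_\Dcal(g)+C\eps.
\]
\end{proposition}

\begin{proof}
Let $J(g):=\Phi_\mu(g)+\frac\eps\tau L_\Dcal(g)$. For $j\geq1$ let $\Gcal_j:=\{g:J(g)\leq2^j\eps\}$ and $\Gamma_j:=\sup_{g\in\Gcal_j}|D(g)|$. Consider a nonempty $\Gcal_j$ and fix $g_0\in\Gcal_j$. Every $g\in\Gcal_j$ has $\E|g(X)-Y|^2\leq L_\Dcal(g)\leq2^j\tau$. In particular $\E|D(g_0)|\leq\sqrt{2^j\tau/n}\leq2^{j/2}\eps$ by Eq.~\eqref{eq:n}.

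Let $g\in\Gcal_j$ and $h=\pm(g-g_0)$. The inequalities $(a+b)^{3/2}\leq\sqrt2(a^{3/2}+b^{3/2})$ and $\|h\|_{L_1(\mu)}\leq L_\Dcal(g)+L_\Dcal(g_0)$ give
\[
\Psi_\mu(h)\leq\sqrt2\,(J(g)+J(g_0))\leq3\cdot2^j\eps.
\]
Applying Lemma~\ref{lem:compare} to $\phi_h$ and to $|h|$ yields $\Psi_{\mu_n}(h)\leq6\cdot2^j\eps+2\Delta$. We now use Eq.~\eqref{eq:symm}, and then Lemma~\ref{lem:rad} conditionally on the sample, with $\lambda=2^{-j/2}$:
\[
\E\Gamma_j\leq2^{j/2}\eps+4\big(\lambda(6\cdot2^j\eps+2\E\Delta)+C\eps/\lambda\big)\leq C2^{j/2}\eps.
\]

Apply Eq.~\eqref{eq:tal} with $v=2^j\tau$ and $z=\log(2^{j+2}/\delta)\leq2j\log(1/\delta)$. By Eq.~\eqref{eq:n} and a union bound, with probability at least $1-\delta/4$, every nonempty $\Gcal_j$ satisfies
\[
\Gamma_j\leq Cj2^{j/2}\eps\leq2^{j-2}\eps+C'\eps,
\]
where $C'$ is universal. Given $g$, take the least $j\geq1$ with $g\in\Gcal_j$. Then $2^j\eps\leq2J(g)+2\eps$, so $|D(g)|\leq J(g)/2+C\eps$.
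\end{proof}

\subsection{Proof of Theorem~\ref{thm:uc}}

Let $V_0$ be an $\eps$-net of $\Omega$. Then $U=\emptyset$ and each leaf cell has diameter at most $2\eps$. With probability at least $1-\delta/2$, the conclusion of Proposition~\ref{prop:step} holds and $\Delta\leq6\eps$ for the leaf partition.

Let $\overline\Lambda_f(\mu)\leq1$ and $g=f\circ q$. The step function $h(x):=\osc(f,Q_0(x))$ takes values in $[0,1]$ and satisfies $|f-g|\leq h\leq4\eps\Lambda_f$. Thus $|L_\Dcal(f)-L_\Dcal(g)|\leq4\eps$, and Lemma~\ref{lem:compare} gives $|L_S(f)-L_S(g)|\leq14\eps$. By Lemma~\ref{lem:approx}, $\Phi_\mu(g)\leq20\eps$. Substituting these bounds into Proposition~\ref{prop:step} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

An interval $[a,a+l]$ with $l>\eps$ has three \emph{halves}: $[a,a+\frac l2]$, $[a+\frac l4,a+\frac{3l}4]$ and $[a+\frac l2,a+l]$. An interval of length at most $\eps$ has none. Let $\Ical$ consist of $[0,1]$ and all intervals obtained from it by repeated halving. Members of length $2^{-j}$ have endpoints in $2^{-j-1}\mathbb Z$, so $\Ical$ has $O(1/\eps)$ members.

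A \emph{labeling} assigns an interval $I_Q\in\Ical$ to each node of the full forest, in such a way that the interval of a child arises from that of its parent by zero or more halvings. It defines the step function $g(x):=\mathrm{mid}(I_{Q_0(x)})$, where $\mathrm{mid}$ is the midpoint. Its \emph{score} is
\[
L_S(g)+\sum_{Q:\,k(Q)\geq1}4^{-k(Q)}\mu_n(Q)|I_Q|^{3/2}.
\]

\begin{algorithm}[ht]
\caption{Penalized regression on nested nets (distances are measured in $H\rho^\beta$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Samples $S'$ and $S$ of size $n$ each, parameters $H,\beta,\eps$.
\STATE \textbf{Preprocessing:}
\STATE Greedily choose an $\eps$-net $V_0$ of the instances in $S'$, and build the forest of Section~\ref{sec:tree}.
\STATE For nodes $Q$ in order of increasing level, and $I\in\Ical$ in order of increasing length, compute from $S$
\begin{align*}
B_0(Q,I)&=\begin{cases}\frac1n\sum_{i:X_i\in Q}|\mathrm{mid}(I)-Y_i|,&Q\text{ a leaf},\\
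4^{-k(Q)}\mu_n(Q)|I|^{3/2}+\sum_{Q'\text{ child of }Q}B(Q',I),&\text{otherwise},\end{cases}\\
B(Q,I)&=\min\big(\{B_0(Q,I)\}\cup\{B(Q,I'):I'\text{ a half of }I\}\big).
\end{align*}
\STATE From $B(Q,[0,1])$ at each root $Q$, trace the minimizers back to obtain a labeling $(I_Q)$.
\STATE \textbf{Inference:} Given $x$, find $q(x)$ and return $\widehat g(x)=\mathrm{mid}(I_{Q_0(x)})$.
\end{algorithmic}
\end{algorithm}

\paragraph{Optimization.}
By induction, $B(Q,I)$ is the least contribution of the subtree of $Q$ to the score, subject to $I_Q$ arising from $I$ by zero or more halvings. So the algorithm finds a labeling of minimum score. We claim that for every step function $g:\Omega\to[0,1]$,
\begin{equation}\label{eq:dp}
L_S(\widehat g)+\Phi_{\mu_n}(\widehat g)\leq L_S(g)+8\Phi_{\mu_n}(g)+\eps.
\end{equation}
The left side is at most the minimum score, since $\osc(\widehat g,Q)\leq|I_Q|$.

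To bound the minimum score, we label the forest from the top. At a node $Q$, start from the interval of its parent, or from $[0,1]$ at a root. Pass to a half containing $g(Q)$ for as long as one exists. If $|I|>\eps$, then any subset of $I$ of diameter at most $|I|/4$ lies in a half of $I$. Hence this labeling has $|I_Q|\leq\max\{\eps,4\osc(g,Q)\}$. In particular its step function is within $\eps/2$ of $g$. Its score is therefore at most $L_S(g)+\eps/2+8\Phi_{\mu_n}(g)+\eps^{3/2}/3$, which proves Eq.~\eqref{eq:dp}.

\paragraph{Running time.}
We have $|V_0|\leq m\leq\eps n$. Building the nets, the parent links and the points $q(X_i)$ takes time $O(nm+m^2K)=O(nm)$. After sorting the labels in each leaf and computing prefix sums, all leaf values $B_0$ are found in time $O((n+m/\eps)\log n)=O(n\log n)$. The rest of the table takes time $O(mK/\eps)=O(n\log n)$. An evaluation is one nearest-neighbor search in $V_0$.

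\paragraph{Risk.}
Apply Lemma~\ref{lem:compare} to $S'$ and to the Voronoi partition of a fixed $\eps$-net of $\Omega$. With probability at least $1-\delta/4$, the parts containing no instance of $S'$ have total mass at most $6\eps$. A point of any other part is within $2\eps$ of an instance of $S'$, and hence within $3\eps$ of $V_0$. Thus
\begin{equation}\label{eq:U}
\mu(U)\leq6\eps.
\end{equation}
Condition on such an $S'$, which fixes the forest. With probability at least $1-\delta/2$ over $S$, the conclusion of Proposition~\ref{prop:step} holds and $\Delta\leq6\eps$ for the leaf partition. We work on these events from now on.

Choose $f^*$ with $\overline\Lambda_{f^*}(\mu)\leq1$ and $L_\Dcal(f^*)\leq L^*+\eps$, and let $g^*=f^*\circ q$. Lemma~\ref{lem:approx} and Eq.~\eqref{eq:U} give $L_\Dcal(g^*)\leq L^*+10\eps\leq11\tau$ and $\Phi_\mu(g^*)\leq26\eps$. By Proposition~\ref{prop:step} and Lemma~\ref{lem:compare},
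\begin{equation}\label{eq:gstar}
L_S(g^*)\leq L^*+C\eps,\qquad\Phi_{\mu_n}(g^*)\leq58\eps.
\end{equation}
For any step function $g:\Omega\to[0,1]$, Lemma~\ref{lem:compare} gives $\frac12\Phi_\mu(g)\leq\Phi_{\mu_n}(g)+3\eps$. We insert this in Proposition~\ref{prop:step} and use $(1-\frac\eps{2\tau})^{-1}\leq1+\frac\eps\tau$ to get
\begin{equation}\label{eq:final}
L_\Dcal(g)\leq\Big(1+\frac\eps\tau\Big)\big(L_S(g)+\Phi_{\mu_n}(g)+C\eps\big).
\end{equation}
Eqs.~\eqref{eq:dp}, \eqref{eq:gstar} and~\eqref{eq:final} yield $L_\Dcal(\widehat g)\leq(1+\frac\eps\tau)(L^*+C\eps)$. Since $L^*\leq\tau$ and $\eps\leq\tau$, this is at most $L^*+(2C+1)\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

We keep the net $V_0$, the function $f^*$ and the events of the previous proof. For $g:V_0\to[0,1]$ and $v\in V_0$, let
\[
s_g(v):=\max_{u\in V_0\setminus\{v\}}\frac{|g(u)-g(v)|}{\rho(u,v)}\leq\frac1\eps,
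\]
where an empty maximum is $0$. The algorithm minimizes $L_S(g\circ q)$, up to an additive $\eps$, subject to $\frac1n\sum_is_g(q(X_i))\leq32$. With auxiliary variables for the losses and slopes, this is a linear program of polynomial size. Given its solution $g$, write $s=s_g$. The algorithm returns $f:=\min\{1,F\}$, where
\[
F(x):=\min_{u\in V_0}\{g(u)+s(u)\rho(x,u)\}.
\]
This is McShane's extension formula with a separate slope at each point.

\paragraph{Feasibility.}
Let $x\notin U$, $v=q(x)$ and $u\in V_0\setminus\{v\}$. Then
\[
|f^*(u)-f^*(v)|\leq\Lambda_{f^*}(x)(\rho(u,v)+6\eps)\leq7\Lambda_{f^*}(x)\rho(u,v).
\]
Hence $\int s_{f^*}\circ q\,d\mu\leq7+\mu(U)/\eps\leq13$. Lemma~\ref{lem:compare}, applied to $\eps\,s_{f^*}\circ q$, shows that the restriction of $f^*$ to $V_0$ is feasible. By Eq.~\eqref{eq:gstar}, $L_S(g\circ q)\leq L^*+C\eps$. The same lemma, applied to $\eps\,s\circ q$, gives $\int s\circ q\,d\mu\leq70$.

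\paragraph{Smoothness.}
We first show that
\begin{equation}\label{eq:ext}
|F(y)-g(v)|\leq s(v)\rho(y,v)\qquad\text{for all }y\in\Omega,\ v\in V_0.
\end{equation}
The upper bound on $F(y)$ holds by definition. For the lower bound, let $u\in V_0$ and $s'=\min\{s(u),s(v)\}$. Then
\[
g(u)+s(u)\rho(y,u)\geq g(v)-s'\rho(u,v)+s'\rho(y,u)\geq g(v)-s(v)\rho(y,v).
\]

Now fix $x\neq y$, and let $v=q(x)$ and $r=\rho(x,v)$. If $\rho(x,y)\geq r/2$, then Eq.~\eqref{eq:ext} gives $|F(x)-F(y)|\leq s(v)(2r+\rho(x,y))\leq5s(v)\rho(x,y)$. Otherwise, let $z\in\{x,y\}$ have the smaller value of $F$, and let $u$ attain the minimum defining $F(z)$. Then $\rho(z,u)\geq r/2>0$ and $\rho(z,v)\leq3r/2$, so
\[
s(u)\rho(z,u)\leq g(v)-g(u)+s(v)\rho(z,v)\leq s(v)\big(\rho(z,u)+2\rho(z,v)\big)\leq7s(v)\rho(z,u).
\]
It follows that $|F(x)-F(y)|\leq s(u)\rho(x,y)\leq7s(v)\rho(x,y)$. Thus $\Lambda_f\leq\Lambda_F\leq7\,s\circ q$ everywhere, and $\overline\Lambda_f(\mu)\leq490$.

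\paragraph{Risk.}
By Eq.~\eqref{eq:ext}, $f\circ q=g\circ q$. Lemmas~\ref{lem:approx} and~\ref{lem:compare} then show that $\|f-g\circ q\|_{L_1(\mu)}$ and $\Phi_{\mu_n}(g\circ q)$ are at most $C\eps$. Applying Eq.~\eqref{eq:final} to $g\circ q$ gives $L_\Dcal(f)\leq L^*+C\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. As in \citet{HKK23}, the spare probability mass is placed on a distant point. Here, however, each point of the packing has its own mass and its own noise level.

\paragraph{Construction.}
Suppose we are given a finite nonempty set $A'$, numbers $t_a\in[\eps,\tau]$ with $\rho(a,b)\geq\max\{t_a,t_b\}$ for distinct $a,b\in A'$, and a point $x_0$ with $\rho(x_0,A')\geq\frac14$. Put
\[
T:=\sum_{a\in A'}t_a,\qquad\mu(a):=\frac{t_a^2}T,\qquad\gamma_a:=\frac\eps{t_a}\leq1.
\]
Then $\mu(A')\leq\tau\leq1$. The remaining mass goes to $x_0$. For $\xi\in\{\pm1\}^{A'}$, define $\Dcal_\xi$ with marginal $\mu$ as follows. At $x_0$ the label is $0$. At $a\in A'$ it is $\frac1{16}$ with probability $(1+\xi_a\gamma_a)/2$, and $0$ otherwise. Let
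\[
f_\xi(x):=\frac1{16}\sum_{a:\,\xi_a=1}\Big(1-\frac{8\rho(x,a)}{t_a}\Big)_+.
\]
The balls of radius $t_a/8$ around the points $a\in A'$ are disjoint, so $0\leq f_\xi\leq\frac1{16}$. Considering points inside and outside the ball around $a$ separately shows that $\Lambda_{f_\xi}(a)\leq1/(2t_a)$. All the balls are at distance at least $\frac18$ from $x_0$, so $\Lambda_{f_\xi}(x_0)\leq\frac12$. Thus $\overline\Lambda_{f_\xi}(\mu)\leq\sum_at_a/(2T)+\frac12=1$.

On the support of $\mu$, the function $f_\xi$ is a conditional median of the label. Hence
\[
L^*=L_{\Dcal_\xi}(f_\xi)=\frac1{32}\sum_{a\in A'}\mu(a)(1-\gamma_a).
\]
This is $0$ if $\tau=\eps$, and at most $\tau=\eta$ otherwise. So $L^*\leq\eta$ in both cases.

\paragraph{Reduction to testing.}
Let $\widehat\xi_a=1$ if $\widehat f(a)>\frac1{32}$, and $\widehat\xi_a=-1$ otherwise. If $\widehat\xi_a\neq\xi_a$, the conditional excess risk at $a$ is at least $\gamma_a/32$. Therefore
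\begin{equation}\label{eq:R}
L_{\Dcal_\xi}(\widehat f)-L^*\geq\frac\eps{32}R,\qquad R:=\sum_{a\in A'}\frac{t_a}T\mathbf 1[\widehat\xi_a\neq\xi_a]\in[0,1].
\end{equation}
If $\xi$ and $\xi'$ differ only at $a$, the Hellinger affinity of $\Dcal_\xi$ and $\Dcal_{\xi'}$ is
\[
1-\mu(a)\big(1-\sqrt{1-\gamma_a^2}\big)\geq1-\mu(a)\gamma_a^2=1-\eps^2/T\geq e^{-2\eps^2/T},
\]
where we used $\eps^2/T\leq\eps\leq\frac12$. Affinities multiply over independent examples. Le Cam's inequality states that $\int\min(dP,dP')\geq\frac12(\int\sqrt{dP\,dP'})^2$ \citep[Lemma 2.3]{Tsybakov09}. So for uniformly random $\xi$, each $\widehat\xi_a$ is wrong with probability at least $\frac14e^{-4n\eps^2/T}$, and
\begin{equation}\label{eq:ER}
\E R\geq\tfrac14e^{-4n\eps^2/T}.
\end{equation}

\paragraph{Choice of the points.}
Pick $u,v\in\Omega$ with $\rho(u,v)\geq\frac12$, and write $W=W(\eps,\tau)$. Since $n\leq N(\eps,\tau,\delta)/64$, at least one of the following cases holds.

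\emph{Case 1: $n\eps^2\leq W/32$.} Take an $\eps$-packing $A$ whose summands $t_a$ in Eq.~\eqref{eq:W} total at least $W/2$. Every point of $A$ is at distance at least $\frac14$ from $u$ or from $v$. So for some $x_0\in\{u,v\}$, the set $A'=\{a\in A:\rho(a,x_0)\geq\frac14\}$ has $T\geq W/4$. Eq.~\eqref{eq:ER} gives $\E R\geq\frac14e^{-1/2}>\frac18$. As $R\leq1$, we get $\Pr[R\geq\frac1{16}]>\frac1{16}\geq\delta$.

\emph{Case 2: $n\eps^2\leq\tau\log(1/\delta)/32$.} Take $A'=\{v\}$, $t_v=\tau$ and $x_0=u$. Then $R\in\{0,1\}$, and Eq.~\eqref{eq:ER} gives $\Pr[R=1]\geq\frac14\delta^{1/8}>\delta$.

In either case some fixed $\xi$ has $\Pr[R\geq\frac1{16}]>\delta$, and Eq.~\eqref{eq:R} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:W}}\label{sec:pfW}

Let $A$ be a packing as in Eq.~\eqref{eq:W}, with summands $t_a\in[\eps,\tau]$.

(a) The open Euclidean balls of radius $\frac12(t_a/H)^{1/\beta}\leq\frac12$ around the points of $A$ are disjoint and lie in $[-\frac12,\frac32]^d$. Comparing volumes gives $\sum_at_a^p\lesssim H^p$. Since $p\geq1$, we get $\sum_at_a\leq\eps^{1-p}\sum_at_a^p\lesssim H^p\eps^{1-p}$. Conversely, a grid shows that $M(\eps)\geq(H/\eps)^p$, and Eq.~\eqref{eq:WM} applies.

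(b) The points with $t_a\geq t$ form a $(t/H)^{1/\beta}$-packing. Hence
\[
W(\eps,\tau)\leq\eps M(\eps)+\int_\eps^\tau M(t)\,dt.
\]
The three bounds follow from $M(t)\lesssim(H/t)^p$.

(c) For $k\geq1$ let $A_k:=\{2^{-k}+i4^{-k}:i=0,\dots,2^k-1\}^2$, a grid of $4^k$ points. Let $\Omega_0:=([0,1]\times\{0\})\cup\bigcup_kA_k$. The grids with $k\leq j$ have $O(4^j)$ points in total. The others lie in $[0,2^{-j}]^2$, which can be split into $O(4^j)$ sets of diameter $4^{-j}$. Together with the segment, this gives $\Ncal_{\Omega_0}(4^{-j})\asymp4^j$.

Each point of $A_k$ is at distance at least $4^{-k-1}$ from all other points of all the grids. So the union of the grids with $4^{-k-1}\geq\eps$ is an $\eps$-packing, and each of these grids contributes at least $\frac14$ to Eq.~\eqref{eq:W}. A single point also shows that $W(\eps,1)\geq1$. Hence $W(\eps,1)\gtrsim\log(1/\eps)$, and (b) gives the reverse bound. \qed

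\end{document}
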